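# On the optimality of threshold dividend strategies under a nonincreasing discount function: spectrally positive jump diffusions and Lévy processes with log-convex loss tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize the expected discounted dividends until ruin when the dividend rate is bounded and the discount factor is a deterministic, integrable, nonincreasing function $D$ of time. This covers finite horizons and varying interest rates. A threshold strategy with a time-dependent level is shown to be optimal in two settings. In the first, the surplus is a Lévy process whose downward jumps are absent or have a log-convex tail, and the ceiling on the rate is a nonincreasing function of time. In the second, the surplus is a jump diffusion with Lipschitz coefficients, order-preserving upward jumps and no downward jumps, and the ceiling is a bounded, nondecreasing Lipschitz function of the surplus. There the slope of the drift must be at most some $q\ge0$ for which $e^{qt}D(t)$ is nonincreasing. Conversely, if a strictly positive discount function is not nonincreasing, then threshold strategies fail to be optimal in some dual compound Poisson model.

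**Keywords:** Threshold strategy, Dual model, General discount function, Finite horizon, Jump diffusion, Log-convexity, Markov chain approximation.

## 1. Introduction

A company that distributes its surplus quickly also hastens its ruin, and the optimal dividend problem asks how to balance these effects. In the dual model of Avanzi, Gerber and Shiu (2007), expenses are continuous and gains arrive as jumps. Bayraktar, Kyprianou and Yamazaki (2013) proved that a barrier strategy is optimal for spectrally positive Lévy processes when payments are unrestricted.

If the dividend rate is bounded, the natural candidate is a threshold strategy, which pays nothing below some level and pays at the maximal rate above it. Jeanblanc-Picqué and Shiryaev (1995) and Asmussen and Taksar (1997) proved its optimality for Brownian motion. Our starting point is Theorem 4.1 of Yin, Wen and Zhao (2014). It gives the same conclusion for a spectrally positive Lévy process with positive mean, a constant ceiling on the rate, a constant force of interest and an infinite horizon. Czarna, Pérez and Yamazaki (2018) extended it to several refraction levels, and Junca et al. (2019) added a constraint on the ruin time.

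For spectrally negative processes, Kyprianou, Loeffen and Pérez (2012) obtained an optimal threshold when the Lévy density is completely monotone. They also gave an example showing that some condition on the losses is needed. Noba (2023) allowed two-sided jumps in a model where capital injections prevent ruin, and Yin, Yuen and Shen (2015) studied barrier strategies for two-sided jumps. Zhu (2015) treated general diffusions with a constant ceiling. Locas and Renaud (2024) and Guérin et al. (2024) treated diffusions with a concave, possibly unbounded, surplus-dependent ceiling. Marciniak and Palmowski (2018) considered unrestricted dividends in a dual model with surplus-dependent expenses.

These papers all discount exponentially over an infinite horizon. For Brownian motion with unrestricted payments, De Angelis and Ekström (2017) solved the finite horizon problem, and Bandini et al. (2022) allowed a stochastic interest rate. Work on non-exponential preferences, such as Zhao, Wei and Wang (2014) and Chen et al. (2026), seeks equilibrium strategies, which is a different problem from maximization.

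We extend the optimality theorem of Yin, Wen and Zhao in three ways.

* **Discounting.** For a spectrally positive Lévy process, $e^{-qt}$ may be replaced by any integrable nonincreasing function (Corollary 4.1). Among strictly positive discount functions, no others work for all such processes and all constant ceilings (Theorem 4.3).
* **Dependence on the surplus.** Without downward jumps, the drift, volatility, gains and ceiling may all depend on the surplus, subject to the Lipschitz, monotonicity and slope conditions of Section 2. None of them has to be concave (Theorem 4.1, case (B)).
* **Losses.** In the Lévy model with a ceiling that is a nonincreasing function of time, downward jumps with a log-convex tail may be added, again for every integrable nonincreasing discount function (Theorem 4.1, case (A)).

The price of this generality is that we describe the threshold through the value function and have no closed formula for it.

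We use no scale functions. The proof rests on the Markov chain approximation method of Kushner and Dupuis (2001). Its main step is a backward induction that carries two properties at once: the optimal rule has threshold form, and the value of additional time increases with the surplus. Each property is needed to propagate the other.

The slope condition on the drift goes back to Shreve, Lehoczky and Gaver (1984), and the log-convex tail condition to Loeffen and Renaud (2010). Our use of log-convexity adapts a device from renewal theory; see Kaluza (1928) and de Bruijn and Erdős (1953).

Section 2 states the problem and the assumptions. Section 3 constructs threshold strategies and analyzes the problem on a lattice. Section 4 passes to the limit and proves the main results.

## 2. The model and the optimization problem

Let $(\Omega,\mathcal F,\mathbb F,P)$ satisfy the usual conditions. Suppose it carries a Lévy process $X$, a Wiener process $B$, and a Poisson random measure $N$ on $(0,\infty)\times\mathbb R$ with intensity $ds\,\nu(dz)$, where $\nu$ is $\sigma$-finite. These three are independent, and their increments after time $s$ are jointly independent of $\mathcal F_s$. We call such a space a *basis*, and write $\tilde N$ for the compensated measure. The generator of $X$ is
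$$\mathcal Xf(x)=\gamma f'(x)+\tfrac12\sigma_0^2f''(x)+\int\big[f(x+y)-f(x)-y\mathbf 1_{\{|y|\le1\}}f'(x)\big]\Pi(dy).$$
Put $\overline\Pi(y)=\Pi((-\infty,-y])$ for $y>0$. No moment or net profit condition is imposed on $X$.

The company starts at time $t$ with capital $x\ge0$ and pays cumulative dividends $L_s=\int_t^sl_r\,dr$. Its surplus solves
$$U_s=x+X_s-X_t+\int_t^s\mu(U_r)dr+\int_t^s\sigma(U_r)dB_r+\int_t^s\!\!\int c(U_{r-},z)\tilde N(dr,dz)-L_s. \tag{2.1}$$
We always assume that $c\ge0$ is Borel, that $x\mapsto x+c(x,z)$ is strictly increasing, that $\int c(0,z)^2\nu(dz)<\infty$, and that
$$|\mu(x)-\mu(y)|^2+|\sigma(x)-\sigma(y)|^2+\int|c(x,z)-c(y,z)|^2\nu(dz)\le C|x-y|^2. \tag{2.2}$$
The uncontrolled surplus has generator $\mathcal A=\mathcal X+\mathcal B$, where
$$\mathcal Bf(x)=\mu(x)f'(x)+\tfrac12\sigma(x)^2f''(x)+\int\big[f(x+c(x,z))-f(x)-c(x,z)f'(x)\big]\nu(dz).$$
The *Lévy model* is the case $\mu=\sigma=c=0$.

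The *ceiling* is a Borel function $\alpha(s,x)$ with values in a bounded interval $[0,\bar\alpha]$. It is nondecreasing in $x$, and Lipschitz in $x$ uniformly in $s$. For $x<0$ we give $\mu,\sigma,c,\alpha$ their values at $x=0$, so that (2.1) can be continued after ruin. A progressively measurable process $l$ is *admissible* if, almost surely, $0\le l_s\le\alpha(s,U_s)$ for a.e. $s$.

A *discount function* is a bounded, right-continuous, integrable function $D:[0,\infty)\to[0,\infty)$. With $\tau=\inf\{s\ge t:U_s<0\}$, define
$$V_l(t,x)=E\int_t^\tau D(s)l_s\,ds,\qquad V(t,x)=\sup_{l\text{ admissible}}V_l(t,x). \tag{2.3}$$
Values are measured in money of time $0$, and they are at most $K:=\bar\alpha\int_0^\infty D(s)ds$.

For example, take a deterministic force of interest $\delta(s)\ge0$ and a horizon $\zeta$ independent of $\mathbb F$, possibly constant. Then $D(s)=\exp(-\int_0^s\delta(r)dr)P(\zeta>s)$ is a nonincreasing discount function whenever it is integrable.

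We shall work under one of two conditions.

**(A)** The model is the Lévy model, and $\overline\Pi$ is either identically zero or positive and log-convex on $(0,\infty)$. The ceiling $\alpha(s)$ depends only on time. Both $\alpha$ and $D$ are nonincreasing.

**(B)** $\overline\Pi\equiv0$, and the ceiling $\alpha(x)$ depends only on the surplus. For some $q\ge0$, both $\mu(x)-qx$ and $e^{qs}D(s)$ are nonincreasing.

Under (A) we set $q=0$. In both cases $d(s):=e^{qs}D(s)$ is nonincreasing. Condition (B) allows, for instance, interest income $\mu(x)=ax$ with $a\le q$, volatility proportional to the surplus, and proportional gains.

## 3. Threshold dividend strategies

Let $b:[0,\infty)\to[0,\infty]$ be Borel. We call $l$ a *threshold strategy with level $b$* if, almost surely,
$$\alpha(s,U_s)\mathbf 1_{\{U_s>b(s)\}}\le l_s\le\alpha(s,U_s)\mathbf 1_{\{U_s\ge b(s)\}}\quad\text{for a.e. }s. \tag{3.1}$$
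An intermediate rate on the curve itself has to be allowed. It occurs already in the classical risk model when the premium rate is below the ceiling.

We need the following closure property. Suppose that $L^n\to L$ locally uniformly, and that for a.e. $s$ we have $U^n_s\to U_s$, $\varepsilon_n(s)\to0$ and
$$\alpha(s,U^n_s)\mathbf 1_{\{U^n_s>b(s)+\varepsilon_n(s)\}}\le l^n_s\le\alpha(s,U^n_s)\mathbf 1_{\{U^n_s\ge b(s)-\varepsilon_n(s)\}}. \tag{3.2}$$
Then the derivative $l$ of $L$ satisfies (3.1). Indeed, $\liminf l^n_s$ and $\limsup l^n_s$ lie between the two bounds in (3.1). Apply Fatou's lemma on each interval and differentiate.

**Theorem 3.1.** *For every Borel level $b$ and every $(t,x)$, there is a unique threshold strategy. The law of $(U,L)$ does not depend on the basis.*

**Proof.** Call $l$ an $\varepsilon$-strategy if it satisfies (3.1) with $b(s)+\varepsilon$ in place of $b(s)$ in the lower bound. Let $l,l'$ be two $\varepsilon$-strategies. If $U_s-U'_s>\varepsilon$, then either $U'_s<b(s)$ or $U_s>b(s)+\varepsilon$. In both cases $l_s\ge l'_s$. By symmetry,
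$$(U_s-U'_s)(l_s-l'_s)\ge-\bar\alpha\varepsilon .$$
The process $X$ cancels from $U-U'$. Itô's formula, (2.2) and Gronwall's lemma therefore give $E|U_s-U'_s|^2\le C_T\varepsilon$ for $s\le T$. By (2.1), a bound of the same form holds for $E|L_s-L'_s|^2$. Taking $\varepsilon=0$ proves uniqueness.

The Lipschitz feedback
$$l^m_s=\alpha(s,U^m_s)\min\{1,m(U^m_s-b(s))^+\}$$
defines a $1/m$-strategy. The processes $L^m$ are $\bar\alpha$-Lipschitz, so the estimate shows that they converge in $L^2$, uniformly on compact intervals, to an adapted process $L$. By (2.2), $U^m$ converges in the same sense to the corresponding solution $U$ of (2.1). The closure property, along a subsequence, gives (3.1). The law of $(U^m,L^m)$ does not depend on the basis, and hence neither does that of the limit. $\square$

We denote the value of this strategy by $V_b(t,x)$. Whenever the usual refraction equation, with $l_s=\alpha\mathbf 1_{\{U_s>b\}}$, has a solution, uniqueness shows that it is the threshold strategy.

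We now discretize the surplus. Fix $h\in(0,1)$. Put $[y]=\operatorname{sign}(y)\,h\lfloor|y|/h\rfloor$ and $\bar x=x\wedge h^{-1}$, and let
$$\gamma_h=\gamma-\int_{|y|\le1}[y]\,\Pi(dy),\qquad m_h(x)=\mu(\bar x)-\int[c(\bar x,z)]\,\nu(dz).$$
On $h\mathbb Z$ define $\mathcal A_h=\mathcal X_h+\mathcal B_h$ by
$$\mathcal X_hf(x)=\int\big(f(x+[y])-f(x)\big)\Pi(dy)+\sum_\pm\Big(1+\frac{\sigma_0^2}{2h^2}+\frac{\gamma_h^\pm}{h}\Big)\big(f(x\pm h)-f(x)\big),$$
$$\mathcal B_hf(x)=\int\big(f(x+[c(\bar x,z)])-f(x)\big)\nu(dz)+\sum_\pm\Big(\frac{\sigma(\bar x)^2}{2h^2}+\frac{m_h(x)^\pm}{h}\Big)\big(f(x\pm h)-f(x)\big).$$
Here the superscripts $\pm$ denote positive and negative parts. Jumps smaller than $h$ are rounded to zero, so $\mathcal A_h$ has bounded jump rates. The jumps generated by $\mathcal B_h$ have mean rate exactly $\mu(\bar x)$. Their second moment rate is at most $C(1+x^2)$, uniformly in $h$.

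Let $f\in C_c^\infty$, and choose $R>0$ so that $f$ vanishes on $[R-1,\infty)$. For small $h$, Taylor's formula bounds $\sup_{h\mathbb Z}|\mathcal A_hf-\mathcal Af|$ by a constant times
$$h+\int_{|y|\le1}|y|(h\wedge|y|)\Pi(dy)+\sup_{0\le x\le R}\int c(x,z)\big(h\wedge c(x,z)\big)\nu(dz).$$
By dominated convergence and Dini's theorem,
$$\sup_{h\mathbb Z}|\mathcal A_hf-\mathcal Af|\to0\qquad(h\to0). \tag{3.3}$$

For the rest of this section assume (A) or (B), and identify the point $kh$ with the integer $k$. Bounded sequences $v=(v(k))_{k\ge0}$ are extended by zero to $k<0$. Their increments are $u_k=v(k)-v(k-1)$, so that $u_0=v(0)$. For $k\ge0$ define
$$F_tv(k)=(\mathcal A_h-q)v(k)+\alpha(t,kh)\big(d(t)-u_k/h\big)^+ .$$
The map $F_t$ is Lipschitz on $\ell^\infty$, uniformly in $t$. Thus the equation
$$v(t)=\int_t^{1/h}F_sv(s)\,ds,\qquad 0\le t\le 1/h, \tag{3.4}$$
has a unique solution. We set $v(t)=0$ for $t>1/h$.

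On bounded sets, the variation of $F_t$ in $t$ is controlled by that of the monotone functions $d$ and $\alpha(\cdot,0)$. By Gronwall's lemma, the Euler scheme
$$v^m=0,\qquad v^i=S_{t_i}v^{i+1},\qquad S_t=I+\Delta F_t,\quad \Delta=\frac1{mh},\quad t_i=i\Delta, \tag{3.5}$$
therefore converges uniformly to the solution of (3.4) as $m\to\infty$.

Put $V^h(t,kh)=e^{-qt}v(t,k)$ and $\nabla f(x)=(f(x)-f(x-h))/h$. For $x\in h\mathbb N_0$ and a.e. $t<1/h$,
$$\partial_tV^h+\mathcal A_hV^h+\alpha(t,x)\big(D(t)-\nabla V^h\big)^+=0. \tag{3.6}$$

**Lemma 3.1.** *There are numbers $\Gamma_{kj}$ such that, for every bounded $v$ and $k\ge1$,*
$$(\mathcal A_h-q)v(k)-(\mathcal A_h-q)v(k-1)=\sum_j\Gamma_{kj}u_j .$$
*They satisfy $\Gamma_{kj}\ge0$ for $j\ne k$, $\inf_k\Gamma_{kk}>-\infty$ and $\sum_j\Gamma_{kj}\le0$. Under (B), also $\Gamma_{kj}=0$ for $j<k-1$, and $\Gamma_{k,k-1}\ge1$.*

**Proof.** The operator $\mathcal X_h$ commutes with translations, so it contributes $\mathcal X_hu(k)$. These coefficients sum to zero. Under (B), its only downward jump has size one, and the rate of that jump is at least one.

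If $p_k$ and $n_k$ are the upward and downward nearest-neighbour rates in $\mathcal B_h$, they contribute
$$p_ku_{k+1}-(n_k+p_{k-1})u_k+n_{k-1}u_{k-1}.$$

Let $\phi_z(k)$ be the destination of the remaining jump from $k$. The map $\phi_z$ is nondecreasing and $\phi_z(k)\ge k$. These jumps contribute
$$\int\big(v(\phi_z(k))-v(\phi_z(k-1))-u_k\big)\nu(dz).$$
The integral may be restricted to those $z$ that move $k$ or $k-1$, and the measure of this set is bounded in $k$. The difference $v(\phi_z(k))-v(\phi_z(k-1))$ is a sum of increments $u_j$ with $j\ge k$.

It remains to find the sum of the coefficients coming from $\mathcal B_h$. Applying $\mathcal B_h$ to the identity function shows that it equals $\big(\mu(\overline{kh})-\mu(\overline{(k-1)h})\big)/h$, which is at most $q$. $\square$

Let $\mathcal K$ be the closed cone of bounded, nonnegative, nondecreasing sequences. From now on $\Delta$ is small, depending on $h$.

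**Lemma 3.2.** *If $v-w\in\mathcal K$, then $S_tv-S_tw\in\mathcal K$.*

**Proof.** Let $z=v-w$ have increments $g_k\ge0$. Then
$$(S_tv-S_tw)(k)=z(k)+\Delta\big((\mathcal A_h-q)z(k)-a_kg_k\big)$$
for some $a_k\in[0,\bar\alpha/h]$. At $k=0$ this is at least $(1-C_h\Delta)z(0)$, where $C_h$ does not depend on $v,w,t$. For $k\ge1$ its increment is
$$g_k+\Delta\Big(\sum_j\Gamma_{kj}g_j-a_kg_k+a_{k-1}g_{k-1}\Big)\ge(1-C_h\Delta)g_k\ge0.\qquad\square$$

**Theorem 3.2.** *Assume (A) or (B).*

*(i) $V^h(t,\cdot)$ is nondecreasing, and $0\le V^h(t,x)\le\bar\alpha\int_t^\infty D(s)ds$. Moreover $V^h$ is Lipschitz in $t$, uniformly in $h$ and $x$.*

*(ii) The function $x\mapsto\nabla V^h(t,x)\vee D(t)$ is nonincreasing on $h\mathbb N_0$. Under (A), so is $\nabla V^h(t,\cdot)$.*

**Proof.** Call a sequence $v$ *$t$-regular* if $v\in\mathcal K$ and $F_tv\in\mathcal K$. Under (A) we require in addition that $u_0\ge u_1\ge\cdots$. Let $v$ be $t$-regular, and write $g_k\ge0$ for the increments of $F_tv$, with $g_0=F_tv(0)$.

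*Step 1: the sequence $u_k\vee hd(t)$ is nonincreasing.* This is clear under (A). Under (B), suppose that $k\ge1$, that $u_k>hd(t)$, and that $u_k\ge u_j$ for all $j\ge k$. The nonlinear term in $F_tv(k)$ is then zero, while the one in $F_tv(k-1)$ is nonnegative. By Lemma 3.1,
$$0\le g_k\le\sum_j\Gamma_{kj}u_j\le\Gamma_{k,k-1}(u_{k-1}-u_k)+u_k\sum_j\Gamma_{kj}\le\Gamma_{k,k-1}(u_{k-1}-u_k).$$
Thus $u_{k-1}\ge u_k$. Repeating the argument gives $u_0\ge\dots\ge u_k$.

Now let $u_i>hd(t)$. Since $u_j\to0$, there is a largest $k$ with $u_k\ge u_i$. The preceding argument applies to this $k\ge i$, so $u_0\ge\dots\ge u_i$. This proves the claim.

*Step 2: under (A), the increments of $S_tv$ are nonincreasing.* These increments are $u_k+\Delta g_k$. Put $\kappa_k=u_{k-1}-u_k\ge0$ for $k\ge1$. It suffices to prove
$$g_{k+1}\le g_k+C_h\kappa_{k+1},\qquad k\ge0. \tag{3.7}$$

Let $p_j$ be the rate of upward jumps of size $j$, and let $p=\sum_jp_j$. Let $T_j$ be the rate of downward jumps of size at least $j$. Then $T_1\ge\overline\Pi(h)$, and $T_j=\overline\Pi(jh)$ for $j\ge2$. So either $T_j=0$ for all $j\ge2$, or the ratios $T_{j+1}/T_j$ are nondecreasing in $j\ge1$.

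The downward part of $\mathcal A_hv(k)$ equals $-\sum_{j=1}^{k+1}T_ju_{k+1-j}$. Hence, for $k\ge1$,
$$g_k=P_k+Q_k+a_k\kappa_k,\qquad 0\le a_k\le\bar\alpha/h,$$
where
$$P_k=\sum_{j\ge1}p_j(u_{k+j}-u_k)\le0,\qquad Q_k=\sum_{j=1}^kT_j\kappa_{k+1-j}-T_{k+1}u_0 .$$
Take $C_h\ge p+T_1+\bar\alpha/h$. Then $g_1\le C_h\kappa_1$, which gives (3.7) for $k=0$ because $g_0\ge0$.

For $k\ge1$ put $r=T_{k+2}/T_{k+1}\in[0,1]$, with $r=0$ if $\overline\Pi\equiv0$. We have $T_{j+1}\le rT_j$ for $j\le k$, and $T_{k+2}=rT_{k+1}$. Therefore
$$Q_{k+1}\le rQ_k+T_1\kappa_{k+1}.$$
Also
$$P_{k+1}-P_k=\sum_jp_j(\kappa_{k+1}-\kappa_{k+1+j})\le p\kappa_{k+1}.$$
Using $P_k\le0$ and then $g_k\ge0$, we obtain
$$g_{k+1}-C_h\kappa_{k+1}\le P_k+rQ_k\le r(P_k+Q_k)\le rg_k\le g_k .$$

*Step 3: $w=S_tv$ is $t$-regular.* We have $w-v=\Delta F_tv\in\mathcal K$, and so $w\in\mathcal K$. By Lemma 3.2,
$$\Delta F_tw=S_tw-S_tv\in\mathcal K.$$
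Step 2 supplies the remaining requirement under (A).

*Step 4: a $t$-regular sequence $v$ is $s$-regular for every $s\le t$.* Since $d(s)\ge d(t)$,
$$F_sv(k)-F_tv(k)=\big(\alpha(s,kh)-\alpha(t,kh)\big)\Big(d(s)-\frac{u_k}h\Big)^++\alpha(t,kh)\Big(d(s)-\max\Big\{\frac{u_k}h,d(t)\Big\}\Big)^+ .$$
The first term vanishes under (B) and belongs to $\mathcal K$ under (A). The second belongs to $\mathcal K$ by Step 1.

*Step 5: conclusion.* The zero sequence is $t$-regular for every $t$. By Steps 3 and 4, the iterate $v^i$ of (3.5) is $t$-regular for all $t\le t_i$. Regularity is preserved by limits in $\ell^\infty$, so $v(t)$ is $t$-regular. Step 1 now gives (ii).

Let $v(t,\infty)=\lim_kv(t,k)$. As $k\to\infty$, both $u_k$ and $\mathcal A_hv(t,k)$ tend to zero. Hence $F_tv(t)(k)$ increases to $\alpha(t,\infty)d(t)-qv(t,\infty)$, and in particular $0\le F_tv(t)\le\bar\alpha d(0)$. Letting $k\to\infty$ in (3.4) gives
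$$e^{-qt}v(t,\infty)=\int_t^{1/h}\alpha(s,\infty)D(s)ds,\qquad t\le 1/h.$$
These facts prove (i). $\square$

## 4. Optimal dividend strategy

Assume (A) or (B). If $\nabla V^h(t,x)>D(t)$, then Theorem 3.2 gives $x\nabla V^h(t,x)\le V^h(t,x)\le K$. Thus
$$0\le\nabla V^h(t,x)\le D(t)\vee(K/x),\qquad x>0. \tag{4.1}$$
Interpolate $V^h$ linearly in $x$. By the Arzelà–Ascoli theorem, any sequence of mesh sizes tending to zero has a subsequence $h_n$ such that
$$V^{h_n}\to W\quad\text{locally uniformly on }[0,\infty)\times(0,\infty).$$
Fix such a subsequence and put $W(t,0)=W(t,0+)$. Then $W$ is bounded and continuous on $[0,\infty)^2$. We shall show that $W=V$.

A *lattice feedback* is a Borel function $\ell(s,y)\in[0,\alpha(s,y)]$. It defines a chain $U^h$ with generator $\mathcal A_h-\ell\nabla$; that is, the chain makes additional jumps of size $-h$ at rate $\ell/h$. Put $L^h_s=\int_t^s\ell(r,U^h_r)dr$, and let $\tau_h$ be the first time that $U^h<0$. For $x\in h\mathbb N_0$ and $t<T\le1/h$, Dynkin's formula and (3.6) give
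$$V^h(t,x)=E\Big[\int_t^{T\wedge\tau_h}(D\ell+R)(s,U^h_s)\,ds+V^h(T,U^h_T)\mathbf 1_{\{T<\tau_h\}}\Big], \tag{4.2}$$
where
$$R=\alpha\,(D-\nabla V^h)^+-\ell\,(D-\nabla V^h)\ge0 .$$
For a path $U$, we also write $\tau_0=\inf\{s\ge t:\inf_{t\le r\le s}U_r\le0\}$.

**Lemma 4.1.** *Let $(U^n,L^n,\tau_n)$ correspond to lattice feedbacks with mesh $h_n$ and starting points $x_n\to x$. Along a subsequence they can be realized on one probability space so that, almost surely, $U^n\to U$ in the Skorokhod topology and $L^n\to L$ locally uniformly. The pair $(U,L)$ has the law of a solution of (2.1) on some basis. Moreover, $\int_t^\cdot D\,dL^n\to\int_t^\cdot D\,dL$ locally uniformly, and*
$$\tau_0\le\liminf\tau_n\le\limsup\tau_n\le\tau. \tag{4.3}$$

**Proof.** Let $X^n$ be the sum of the jumps generated by $\mathcal X_{h_n}$. The Taylor estimate preceding (3.3), applied to $\mathcal X_h$ and $e^{i\theta x}$, shows that the characteristic exponents converge. Hence $X^n$ converges in law to $X_\cdot-X_t$ (Jacod and Shiryaev (2003), Corollary VII.3.6). We can write
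$$U^n_s=x_n+X^n_s+\int_t^s\mu(\bar U^n_r)dr-L^n_s+M^n_s,$$
where $M^n$ is a martingale with $d\langle M^n\rangle_s\le C(1+|U^n_s|^2)ds$. Stop when $|X^n|$ first exceeds a fixed constant. Doob's inequality and Gronwall's lemma then bound the second moment of $\sup_{s\le T}|U^n_s-X^n_s|$ for the stopped process, uniformly in $n$. So the variables $\sup_{s\le T}|U^n_s|$ are tight.

For $f\in C_c^\infty$, the process
$$f(U^n_s)-\int_t^s\mathcal A_{h_n}f(U^n_r)dr+\int_t^s\nabla f(U^n_r)dL^n_r \tag{4.4}$$
is a martingale, and its two integral terms have uniformly bounded densities. Together with the previous bound, this implies tightness of $U^n$ (Ethier and Kurtz (1986), Chapter 3, Theorems 9.1 and 9.4). The $L^n$ are uniformly Lipschitz. Skorokhod's representation theorem now gives the stated convergence along a subsequence.

The densities of $L^n$ converge weak-$*$ in $L^\infty$, which gives the convergence of $\int D\,dL^n$. Also $U^n_s\to U_s$ at every continuity point of $U$. Using (3.3), we may pass to the limit in (4.4). Thus
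$$f(U_s)-\int_t^s\big(\mathcal Af(U_r)-l_rf'(U_r)\big)dr$$
is a martingale in the filtration of $(U,L)$.

It follows that $U$ is a semimartingale with the characteristics prescribed by (2.1), where $X$ is written in Lévy–Itô form (Jacod and Shiryaev (2003), Theorem II.2.42). We now use the standard representation theorem: a semimartingale with the characteristics of an equation driven by Wiener processes and Poisson random measures, with predictable coefficients, solves that equation on an extension of the space. See Jacod (1979), Theorem 14.80, or Ikeda and Watanabe (1989), Theorems II.7.1$'$ and II.7.4.

Finally, if $s<\tau_0$ is a continuity point of $U$, then $\inf_{[t,s]}U^n\to\inf_{[t,s]}U>0$. If $s>\tau$, then by right-continuity $U$ is negative at some continuity point before $s$. These two observations prove (4.3). $\square$

**Lemma 4.2 (Verification lemma).** *For every admissible $l$, we have $V_l(t,x)\le W(t,x)$.*

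**Proof.** First take $x>0$, $T>t$ and the lattice feedback $\ell=\theta\alpha$, with a constant $\theta\in[0,1]$. The limit in Lemma 4.1 solves (2.1) with $l_s=\theta\alpha(s,U_s)$. This equation has Lipschitz coefficients, so its solution is unique in law. It is almost surely continuous at $T$. From (4.2), $R\ge0$, (4.3) and Fatou's lemma,
$$W(t,x)\ge E\Big[\int_t^{T\wedge\tau_0}D(s)l_s\,ds+W(T,U_T)\mathbf 1_{\{T<\tau_0\}}\Big]. \tag{4.5}$$

By successive conditioning, (4.5) extends to $l_s=\theta_s\alpha(s,U_s)$ when $\theta$ is an adapted step process taking finitely many values in $[0,1]$. Every progressive $[0,1]$-valued $\theta$ is a limit in $L^2([t,T]\times\Omega)$ of such processes. By the Lipschitz conditions, the corresponding surpluses converge uniformly on $[t,T]$ in probability, and the rates converge in measure. The time $T\wedge\tau_0$ is lower semicontinuous under uniform convergence. Fatou's lemma therefore gives
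$$W(t,x)\ge E\int_t^{T\wedge\tau_0}D(s)l_s\,ds \tag{4.6}$$
for every admissible $l$ and $x>0$.

Now let $x\ge0$, and let $U^\varepsilon$ solve (2.1) from $x+\varepsilon$ with the same $l$. The difference $Y=U^\varepsilon-U$ satisfies $dY=Y_-dZ$. Here $Z$ is the semimartingale whose coefficients are the difference quotients of $\mu,\sigma,c$, set to zero when $Y_-=0$. The jumps of $Z$ exceed $-1$, because $x+c(x,z)$ is strictly increasing. Thus $Y$ is $\varepsilon$ times a stochastic exponential that is positive and has positive left limits.

Consequently $l$ is admissible from $x+\varepsilon$, and the time $\tau_0$ for $U^\varepsilon$ is at least the ruin time of $U$. Letting $T\to\infty$ in (4.6) gives $V_l(t,x)\le W(t,x+\varepsilon)$. Now let $\varepsilon\downarrow0$. $\square$

**Theorem 4.1.** *Consider problem (2.3) under the standing assumptions of Section 2 and either (A) or (B). Then $V$ is continuous. Let $b^*(t)$ be the smallest maximizer of*
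$$x\mapsto V(t,x)-D(t)x,\qquad x\ge0 .$$
*The function $b^*$ is finite and Borel, and the threshold strategy with level $b^*$ is optimal:*
$$V(t,x)=V_{b^*}(t,x)\qquad\text{for all }t,x\ge0 .$$
*The function $V(t,x)-D(t)x$ is concave in $x$ on $[0,b^*(t)]$ and nonincreasing on $[b^*(t),\infty)$. Under (A), $V(t,\cdot)$ is concave on $[0,\infty)$.*

**Corollary 4.1.** *In the spectrally positive Lévy model, a threshold strategy is optimal for every nonincreasing discount function and every Lévy measure. The ceiling may be either a nonincreasing function of time or a bounded, nondecreasing Lipschitz function of the surplus.*

**Corollary 4.2.** *Assume (A) or (B). If $D(t)=e^{-\delta t}$ with $\delta>0$ and the ceiling does not depend on time, then $b^*$ is a constant $b_\delta$.*

**Proof of Theorem 4.1.** Let $b(t)$ be the smallest maximizer of $W(t,x)-D(t)x$. If $D(t)>0$, it exists because $W$ is bounded and continuous. If $D(t)=0$, then $W(t,\cdot)=0$ and $b(t)=0$. The function $b$ is Borel, since $b(t)\le a$ exactly when the suprema over $[0,a]$ and over $[0,\infty)$ agree.

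Let $b_n(t)$ be the largest $y\in h_n\mathbb N_0$ with $\nabla V^{h_n}(t,y)>D(t)$, and put $b_n(t)=-h_n$ if there is none. By Theorem 3.2(ii), for $y\in h_n\mathbb N_0$,
$$\nabla V^{h_n}(t,y)>D(t)\iff y\le b_n(t). \tag{4.7}$$
We first claim that
$$\liminf_nb_n(t)\ge b(t). \tag{4.8}$$
Otherwise $b_n(t)<y<b(t)$ along a subsequence, for some $y>0$. By (4.7), $W(t,x)-D(t)x$ is then nonincreasing on $[y,\infty)$. So $y$ is a maximizer smaller than $b(t)$, which is impossible.

For $\varepsilon>0$ let
$$e_{n,\varepsilon}(t)=\sup\big\{(\nabla V^{h_n}(t,y)-D(t))^+:\ y\in h_n\mathbb N_0,\ y>b(t)+\varepsilon\big\}.$$
Our second claim is that
$$e_{n,\varepsilon}(t)\to0\qquad(n\to\infty). \tag{4.9}$$
Suppose instead that $e_{n,\varepsilon}(t)>\eta>0$ along a subsequence. By Theorem 3.2(ii), $\nabla V^{h_n}(t,\cdot)\ge D(t)+\eta$ at all lattice points of $[0,b(t)+\varepsilon]$. Then $W(t,x)-D(t)x$ is strictly increasing on this interval, contrary to the choice of $b(t)$.

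Fix $(t,x)$ and $T>t$. By (4.1), $e_{n,\varepsilon}\le K/\varepsilon$. Dominated convergence and a diagonal argument give $\varepsilon_n\downarrow0$ such that
$$\int_t^Te_{n,\varepsilon_n}(s)ds\to0.$$
Choose lattice points $x_n\to x$ with $V^{h_n}(t,x_n)\to W(t,x)$. When $x=0$, this is done by letting $x_n$ tend to zero slowly enough. Use the feedback
$$\ell_n(s,y)=\alpha(s,y)\mathbf 1_{\{y>\beta_n(s)\}},\qquad\beta_n(s)=b_n(s)\wedge(b(s)+\varepsilon_n).$$
By (4.7), the term $R$ in (4.2) vanishes unless $b(s)+\varepsilon_n<y\le b_n(s)$. In that range it is at most $\bar\alpha e_{n,\varepsilon_n}(s)$. Together with Theorem 3.2(i), this gives
$$V^{h_n}(t,x_n)\le E\int_t^{T\wedge\tau_n}D\,dL^n+\bar\alpha\int_t^Te_{n,\varepsilon_n}(s)ds+\bar\alpha\int_T^\infty D(s)ds. \tag{4.10}$$

By (4.8), $\beta_n(s)\to b(s)$ for every $s$. Hence the chains satisfy a bound of the form (3.2), and the limit in Lemma 4.1 satisfies (3.1). By Theorem 3.1, this limit has the law of the threshold strategy with level $b$ on the original basis.

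The payoffs are bounded by $K$. We may therefore apply the reverse Fatou lemma in (4.10), using $\limsup\tau_n\le\tau$. Letting $T\to\infty$ afterwards and using Lemma 4.2, we get
$$W(t,x)\le V_b(t,x)\le V(t,x)\le W(t,x).$$
Thus $W=V$ and $b=b^*$, and the threshold strategy is optimal.

Concavity on $[0,b^*(t)]$ follows from Theorem 3.2(ii) and (4.8). Monotonicity beyond $b^*(t)$ follows from (4.9). Under (A), each $V^h(t,\cdot)$ is concave, and so is the limit. $\square$

Every subsequential limit equals $V$, so in fact $V^h(t,x)\to V(t,x)$ for $x>0$ as $h\to0$. Also $V=\max_bV_b$ does not depend on the basis. If the ceiling does not depend on time, the value function for the shifted discount function $D(\cdot+r)$ is therefore $V(t+r,x)$.

For exponential $D$ this gives $V(t,x)=e^{-\delta t}V(0,x)$, which proves Corollary 4.2. Corollary 4.1 is Theorem 4.1 in the Lévy model with $\overline\Pi\equiv0$ and $q=0$.

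We next show that more patient shareholders use a higher threshold.

**Theorem 4.2.** *Suppose that the model satisfies (A) for both $D_1$ and $D_2$, or satisfies (B) for both with the same $q$. Suppose that $D_2=\rho D_1$ on $[t,\infty)$, where $\rho$ is finite, nonnegative and nonincreasing. Then $\rho(t)V_1(t,\cdot)-V_2(t,\cdot)$ is nondecreasing, and $b_2^*(t)\le b_1^*(t)$.*

*In particular, under (A) or (B) with a ceiling that does not depend on time:*

*(i) $b^*$ is nonincreasing if $D$ is log-concave, and nondecreasing if $D$ is positive and log-convex.*

*(ii) If $D(s)=e^{-\delta s}\mathbf 1_{\{s<T\}}$ with $\delta>0$ and $\delta\ge q$, then $b^*(t)$ increases to $b_\delta$ as $T\to\infty$.*

**Proof.** Run the scheme (3.5) for both discount functions. For $t_i\ge t$ we have $S^{(2)}_{t_i}(\rho(t_i)v)=\rho(t_i)S^{(1)}_{t_i}v$.

Suppose that $\rho(t_{i+1})v_1^{i+1}-v_2^{i+1}\in\mathcal K$, as is true at the terminal time. Since $v_1^{i+1}\in\mathcal K$, we may replace $\rho(t_{i+1})$ by the larger number $\rho(t_i)$. Lemma 3.2 then gives $\rho(t_i)v_1^i-v_2^i\in\mathcal K$. By induction, $\rho(t)v_1^i-v_2^i\in\mathcal K$ whenever $t_i\ge t$. Letting $\Delta\to0$ and then $h\to0$ proves the first assertion.

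Put $\varphi_j(x)=V_j(t,x)-D_j(t)x$ and $b=b_1^*(t)$. For $x>b$,
$$\varphi_2(x)-\varphi_2(b)\le\rho(t)\big(\varphi_1(x)-\varphi_1(b)\big)\le0 .$$
Hence $b_2^*(t)\le b$.

For (i), compare $D$ with $D(\cdot+r)$. The ratio $D(s+r)/D(s)$, with $0/0=0$, is nonincreasing in $s$ in the log-concave case. Its reciprocal is nonincreasing in the log-convex case.

For (ii), the comparison shows that $b^*(t)$ is nondecreasing in $T$ and at most $b_\delta$. The value functions converge uniformly as $T\to\infty$, so the limit of $b^*(t)$ is a maximizer for the infinite horizon problem. It is therefore at least $b_\delta$. $\square$

Finally, the monotonicity of $D$ in Corollary 4.1 is necessary.

**Theorem 4.3.** *Let $D$ be a strictly positive discount function. The following are equivalent.*

*(a) $D$ is nonincreasing.*

*(b) For every spectrally positive Lévy model and every constant ceiling, some threshold strategy is optimal from all $(t,x)$.*

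*(c) The same holds for every dual compound Poisson model with exponential gains and $EX_1>0$.*

**Proof.** Corollary 4.1 shows that (a) implies (b), and (b) clearly implies (c).

Suppose that (a) fails. Choose $t_0<t_1$ and numbers $d_0,d_1$ with
$$D(t_0)<d_0<d_1<D(t_1).$$
Choose $x_1>0$ such that $D\le d_0$ on $[t_0,t_0+x_1]$. Put
$$\Phi(x)=\sup_{0\le r<x}D(t_0+r)(x-r).$$
Since $D(t_1)>d_1$, there is $x_2>x_1$ with $\Phi(x_2)\ge d_1x_2+1$. Set
$$m=\frac{D(t_0)x_1}{2d_0},\qquad\varepsilon=\tfrac12\min\{1,\ (d_1-d_0)m,\ d_0m\}.$$

On the path $X_s=-s$, consider waiting until $t_0+r$ and then paying at rate $\alpha$. As $\alpha\to\infty$, the payoff from $(t_0,x)$ tends to $D(t_0+r)(x-r)$. Fix $\alpha$ so large that, for $i=1,2$, some such strategy earns at least $\Phi(x_i)-\varepsilon/2$ from $x_i$.

Now add exponential gains of mean $2/\lambda$ at rate $\lambda$, so that $EX_1=1$. Choose $\lambda$ with $\lambda x_2K\le\varepsilon/4$. If no gain arrives in $[t_0,t_0+x_2]$, then ruin occurs in that interval. The opposite event has probability at most $\lambda x_2$.

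Suppose that one threshold level is optimal from both $(t_0,x_1)$ and $(t_0,x_2)$. For any two solutions of (3.1) driven by the same path, the one with strictly larger surplus pays at least as fast. This has two consequences. First, the solution is unique on each path, so the payoff $j_i$ from $x_i$ on the path without gains is deterministic. Second, $L^2-L^1$ cannot decrease while it is negative, and cannot increase while it exceeds $x_2-x_1$. Hence
$$0\le L^2-L^1\le x_2-x_1. \tag{4.11}$$

For each strategy considered, the expected payoff is within $\varepsilon/4$ of the payoff without gains. Optimality therefore gives
$$j_i\ge\Phi(x_i)-\varepsilon,\qquad i=1,2. \tag{4.12}$$
We now work on the path without gains. Since $j_1\ge2d_0m-\varepsilon\ge d_0m$, the first company pays at least $m$ before its ruin, which occurs by time $t_0+x_1$. By (4.11), the second company also pays at least $m$ before ruin at times when $D\le d_0$.

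Let $t_0+r$ be the ruin time of the second company. Its total payment is $x_2-r$. Put $\bar d=\sup_{[t_0,t_0+r)}D$, and note that $\bar d(x_2-r)\le\Phi(x_2)$. If $\bar d\ge d_1$, then
$$j_2\le\bar d(x_2-r)-(\bar d-d_0)m\le\Phi(x_2)-2\varepsilon .$$
If $\bar d<d_1$, then $j_2\le d_1x_2\le\Phi(x_2)-2\varepsilon$. Both cases contradict (4.12), so (c) fails. $\square$

**Remark 4.1.** Yin, Wen and Zhao (2014) define ruin as the first visit to zero. A spectrally positive Lévy process with non-monotone paths enters $(-\infty,0)$ immediately from zero, so the two definitions agree in their model. Corollary 4.2 therefore contains the optimality assertion of their Theorem 4.1, and their formulas compute $b_\delta$. By Theorem 4.2(ii), that explicit level is the increasing limit of the finite horizon thresholds. Corollary 4.2 also contains Theorem 1 of Kyprianou, Loeffen and Pérez (2012), since a completely monotone density has a log-convex tail.

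**Remark 4.2.** Our ceilings need not be concave, but they must be bounded. The unbounded ceilings allowed by Locas and Renaud (2024) and Guérin et al. (2024) are thus not covered. We also make no claim about stochastic interest rates, or about continuity of $b^*$.
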